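# Universality of Risk-averse Policy Gradient in Long-horizon Ergodic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse reinforcement learning often maximizes the expected return minus $\lambda$ times a measure of its variability. Experiments suggest that quite different measures learn the same policies. We prove such a universality for finite ergodic MDPs with a long undiscounted horizon $T$, when rewards have bounded densities and an exponential moment. For every Lipschitz coherent measure, and for Standard Deviation, Semi-Standard Deviation and Inter-Quantile Range, the policy gradient is a fixed multiple of $\sqrt T$ times one common vector field, up to a bounded error. Every stationary point of the tabular objective therefore solves, up to a bounded total loss, a risk-neutral problem that penalizes the squared temporal-difference error. For monotone objectives with a Lipschitz coherent measure, switching among the solutions of these risk-neutral problems comes within $O(\log^3T)$ of any history-dependent policy. None of these bounds depends on action gaps.

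In a fixed MDP with $T$ large, all stationary points lie in one set that depends neither on the measure nor on $\lambda$. For the coherent measures above, projected tabular policy gradient with any batch size $n\ge2$ comes within $O(1)$ of the best stationary policy, despite its bias. We also determine how much history-dependent policies can gain when some action is suboptimal for the mean. For Lipschitz coherent measures and Semi-Standard Deviation, the gain is $O(1)$ up to a sharp threshold on $\lambda$ and $\Theta(\sqrt T)$ beyond it. It is always $\Theta(\sqrt T)$ for Standard Deviation and Inter-Quantile Range, and $\Theta(T)$ for Variance and Semi-Variance.

## 1 Introduction

An agent that manages a portfolio or drives a vehicle should earn a return that is both high and predictable. Risk-averse reinforcement learning (RARL) commonly expresses this goal as

$$\max_\pi\ \mathbb E[G]-\lambda\,\mathbb D[G],\tag{1}$$

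where $G$ is the return and $\mathbb D$ is a measure of variability. Luo, Pan, Tan and Poupart (2025) derived policy gradients for nine choices of $\mathbb D$ and compared them. CVaR Deviation, Gini Deviation, Mean Deviation and Semi-Standard Deviation behaved much alike, while the variance-based measures failed. They left open a convergence theory that covers the different measures, and they raised the problem of biased gradient estimates.

Problem (1) is difficult in general. It is NP-hard for Variance (Mannor and Tsitsiklis, 2011), and optimal policies depend on the accumulated reward (Bäuerle and Ott, 2011). Policy gradient formulas are known for coherent risk measures (Tamar et al., 2015), but the guarantees for static distortion objectives concern stationary points (Vijayan and Prashanth, 2021; Pachal et al., 2025). Global guarantees have been obtained by changing to a dynamic risk measure (Yu and Ying, 2023), or by augmenting the state for optimized certainty equivalents (Wang et al., 2025).

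Long horizons offer additional structure. Mandl (1971) studied the policies of least asymptotic variance among those of greatest average reward. Yu, Yu and Xu (2015) used the central limit theorem to approximate the risk of a stationary policy. Such an approximation of values does not control gradients or competitors that use memory. For repeated choices among independent gambles, Chen, Epstein and Zhang (2024) showed that only means and variances matter in the limit. When the gambles have equal means, Krylov (2020) bounds the error by $O(T^{1/3})$, in our units, for Lipschitz payoffs, and Fang et al. (2019) obtain a logarithmic error for convex payoffs. These models have no controlled state.

In this paper, we answer four questions for ergodic MDPs with noisy rewards and a long horizon.

1. *Do different measures have different policy gradients?* For the class defined below, which contains seven of the nine measures, the gradients agree to leading order after rescaling (Theorem 1).
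2. *Which policies are needed?* One family of risk-neutral policies, indexed by a scalar, accounts for all stationary points (Theorem 2). For monotone Lipschitz coherent objectives, it also accounts for the history-dependent optimum (Theorem 3). Both statements are uniform in the action gaps.
3. *Does policy gradient converge globally?* In a fixed MDP it does, up to a bounded loss, and unbiased gradients are not needed (Theorem 4 and Corollary 1).
4. *Where do the measures differ?* They differ in how much they reward an agent for discarding reward. This sorts them into three classes (Theorem 5).

## 2 Preliminaries

### 2.1 Measures of Variability

We work on an atomless probability space. We write $q_X$ for the quantile function of $X$, and $Z$ for a standard normal variable with cdf $\Phi$, density $\varphi$ and quantiles $z_\alpha$. Following Furman, Wang and Zitikis (2017), a *measure of variability* is nonnegative, law-invariant, location-invariant and zero on constants. It is *coherent* if it is also positively homogeneous and subadditive. With $X'$ an independent copy of $X$, the nine measures of Luo et al. (2025) are as follows.

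- Gini Deviation: $\mathrm{GD}[X]=\frac12\mathbb E|X-X'|$.
- Mean Deviation: $\mathrm{MD}[X]=\mathbb E|X-\mathbb EX|$.
- Mean-Median Deviation: $\mathrm{MMD}[X]=\min_x\mathbb E|X-x|$.
- CVaR Deviation: $\mathrm{CD}[X]=\mathbb EX-\frac1\alpha\int_0^\alpha q_X$, with $0<\alpha<1$.
- Inter-Quantile Range: $\mathrm{IQR}[X]=q_X(\alpha)-q_X(1-\alpha)$, with $\frac12<\alpha<1$.
- Variance and its square root STD.
- Semi-Variance $\mathbb E(\mathbb EX-X)_+^2$ and its square root SD.

**Definition 1.** A measure $\mathbb D$ is *Lipschitz coherent* if it is coherent, is not identically zero, and satisfies $\mathbb D[X]\le K\,\mathbb E|X|$ for some $K$. It is *regular* if it is Lipschitz coherent or is one of STD, SD and IQR.

GD, MD, MMD and CD are Lipschitz coherent. For CD, subadditivity holds because it is an upper-tail CVaR Deviation of $-X$.

Let $\mathbb D$ be coherent and continuous on $L^2$, and let $\mathcal Z$ be the set of $\zeta\in L^2$ with $\mathbb E[\zeta X]\le\mathbb D[X]$ for all $X$. Every such $\zeta$ has mean zero, and $|\zeta|\le K$ in the Lipschitz case. The standard dual representation (Kusuoka, 2001; Rockafellar et al., 2006) is

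$$\mathbb D[X]=\max_{\zeta\in\mathcal Z}\mathbb E[\zeta X]=\max_{\zeta\in\mathcal Z}\int_0^1q_\zeta\,q_X .\tag{2}$$

Thus $\mathbb D$ is nondecreasing in the convex order. Unless it vanishes identically, it is positive on every nonconstant variable. We write $J(X)=\mathbb EX-\lambda\mathbb D[X]$, with $\lambda>0$.

**Lemma 1.** *Suppose that $\mathbb E(x-X')_+\le\mathbb E(x-X)_++\varepsilon$ for all $x$. If $\omega:(0,1)\to[0,A]$ is nonincreasing, then $\int\omega q_{X'}\ge\int\omega q_X-A\varepsilon$.*

*Proof.* We have $\int_0^\alpha q_X=\sup_x\{\alpha x-\mathbb E(x-X)_+\}$. The function $\omega$ is a mixture of indicators of intervals $(0,\alpha)$ with total mass at most $A$. $\square$

### 2.2 RL Background

The MDP has finitely many states and actions, an initial law $\mu_0$, and return $G=r_1+\dots+r_T$. A general policy may be randomized and history-dependent. The set of stationary policies is $\Pi$, with norm $\|\pi-\pi'\|=\max_s\sum_a|\pi(a|s)-\pi'(a|s)|$. A policy $\pi\in\Pi$ has transition matrix $P_\pi$ and return $G^\pi$, and we write $J(\pi)=J(G^\pi)$.

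**Assumption 1.** There are $m$ and $d_0>0$ such that, for every $\pi\in\Pi$, any two rows of $P_\pi^m$ are within total variation distance $\frac12$, and the stationary distribution satisfies $d_\pi(s)\ge d_0$ for all $s$.

**Assumption 2.** Given the transition $(s,a,s')$, the reward has a density bounded by $B$ and satisfies $\mathbb Ee^{|r|}\le B$.

Assumption 1 holds for some $m,d_0$ whenever every deterministic stationary policy gives an irreducible aperiodic chain. Assumption 2 covers Gaussian and uniform noise. We set

$$g(\pi)=\lim_{T\to\infty}\mathbb E[G^\pi]/T,\qquad\sigma^2(\pi)=\lim_{T\to\infty}\mathrm{Var}[G^\pi]/T .$$

The letters $C,c$ denote positive constants that may change from line to line and never depend on $T$ or on the policy.

### 2.3 A Family of Risk-neutral Problems

We use the standard theory of average-reward MDPs (Puterman, 1994, Ch. 8). Let $g_*$ and $h$ solve $g_*+h(s)=\max_a\mathbb E[r+h(s')\mid s,a]$, with $h$ vanishing at a reference state. Mixing gives $\|h\|_\infty\le C$. Define the temporal-difference error and its first two moments by

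$$\delta=r+h(s')-h(s)-g_*,\qquad\Delta(s,a)=-\mathbb E[\delta\mid s,a],\qquad v(s,a)=\mathbb E[\delta^2\mid s,a].$$

The numbers $\Delta(s,a)\ge0$ are the *action gaps*. A density bounded by $B$ has variance at least $v_0=1/(12B^2)$, so $v_0\le v\le v_1$ for some $v_1=v_1(m,B)$. With $Y_t=\delta_1+\dots+\delta_t$, every policy satisfies

$$G=Tg_*+Y_T+h(s_0)-h(s_T).\tag{3}$$

Let $\bar\Delta(\pi)=g_*-g(\pi)$ and $\bar v(\pi)$ be the stationary averages of $\Delta$ and $v$. For $\beta\ge0$, put $L(\beta)=\min_{\pi\in\Pi}\{\bar\Delta(\pi)+\beta\bar v(\pi)\}$. Its optimality equation is

$$L(\beta)+k_\beta(s)=\min_a\big\{\Delta(s,a)+\beta v(s,a)+\mathbb E[k_\beta(s')\mid s,a]\big\},\tag{4}$$

where $k_\beta$ vanishes at the reference state. Let $\pi_\beta$ choose the first minimizing action in each state.

The policy $\pi_\beta$ is optimal for the **risk-neutral reward $r-\beta\delta^2$**. Treating squared temporal-difference errors as rewards is an established way to compute variance (Mandl, 1971; Sobel, 1982). The family $\{\pi_\beta\}$ does not depend on $\mathbb D$, $\lambda$ or $T$.

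## 3 Policy Gradient for Measures of Variability

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\mathbb D$ be regular. There are $C,T_0$, depending only on $m,B,\mathbb D$, such that for $T\ge T_0$ and $\pi,\pi'\in\Pi$,*

$$\mathbb D[G^\pi]=\mathbb D[Z]\,\sigma(\pi)\sqrt T+e_T(\pi),\qquad|e_T(\pi)|\le C,\qquad|e_T(\pi)-e_T(\pi')|\le C\|\pi-\pi'\|.$$

*The function $\mathbb E[G^\pi]-Tg(\pi)$ satisfies the same two bounds.*

The proof is in Appendix A.1. The Lipschitz bound is the essential part. For any smooth Lipschitz parameterization $\theta\mapsto\pi_\theta$, it gives

$$\nabla_\theta\mathbb D[G]=\mathbb D[Z]\sqrt T\,\nabla_\theta\sigma+O(1)$$

wherever the gradient exists. To leading order, the pair $(\mathbb D,\lambda)$ acts only through the number $\lambda\mathbb D[Z]$.

*Remark.* A central limit theorem alone does not give this conclusion, and the density assumption cannot simply be dropped. Take one state and two actions. The reward $R_1$ is a random sign. The reward $R_2$ equals $2$ or $-2$ with probability $\frac1{16}$ each, and $0$ otherwise. Action 2 has the same mean and half the variance.

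Let $\eta$ be the probability of action 2, and let $S$ be a sum of $2T-1$ independent signs. The derivative of $\mathrm{GD}[G]$ at $\eta=0$ is

$$T\big(\mathbb E|S+R_2|-\mathbb E|S+R_1|\big)=\tfrac T8\Pr(|S|=1)>0 .$$

So the noisier action is a strict local maximum of (1) at every horizon.

## 4 Mean-Variability Optimization without Gap Conditions

The constants in this section do not depend on the action gaps. The results therefore cover gaps of order $T^{-1/2}$, where mean and variability compete on the same scale.

### 4.1 Stationary Policies

To avoid assuming differentiability, we define

$$\mathrm{slope}(\pi)=\sup_{\pi'\in\Pi}\ \liminf_{\eta\downarrow0}\frac{J(\pi+\eta(\pi'-\pi))-J(\pi)}{\eta}\ \ge0 .$$

We call $\pi$ a *stationary point* if $\mathrm{slope}(\pi)=0$. Every local maximum is a stationary point.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\mathbb D$ be regular. There are $C,T_0$, depending only on $m,d_0,B,\mathbb D,\lambda$, such that the following hold for $T\ge T_0$.*

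*(a) For $\pi\in\Pi$ and $\beta=\lambda\mathbb D[Z]/(2\sigma(\pi)\sqrt T)$,*

$$T\big[\bar\Delta(\pi)+\beta\bar v(\pi)-L(\beta)\big]\le C\big(1+\mathrm{slope}(\pi)\big).$$

*(b) Some integer $0\le j\le C\sqrt T$ satisfies $J(\pi_{j/T})\ge\max_\Pi J-C$.*

The proof is in Appendix A.2. By (a), each stationary point is optimal for a reward $r-\beta\delta^2$, up to a bounded loss over the whole episode. By (b), global optimization over $\Pi$ reduces, up to a bounded loss, to a one-dimensional search over risk-neutral problems.

### 4.2 History-dependent Policies

A *switching policy* plays $a_t=\pi_{\beta_t}(s_t)$, where $\beta_t\ge0$ is a function of $t$ and $Y_t$ alone. A *mixture* draws one of finitely many policies at the start of the episode.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There is $C=C(m,d_0,B)$ such that the following hold for $T\ge2$.*

*(a) For every concave, nondecreasing, 1-Lipschitz $u$, some switching policy is within $C\log^3T$ of the supremum of $\mathbb E[u(G)]$ over all policies. Up to the same error, this supremum depends on the MDP only through $g_*$ and $L$.*

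*(b) For every policy, with return $G$, there is a mixture of switching policies whose return $G'$ satisfies*

$$\mathbb E(x-G')_+\le\mathbb E(x-G)_++C\log^3T\quad\text{for all }x .$$

*This one mixture satisfies $J(G')\ge J(G)-C(1+\lambda K)\log^3T$ for every Lipschitz coherent $\mathbb D$ and every $\lambda$ for which $J$ is monotone.*

The proof is in Appendix A.3. Here monotone means that $X\le X'$ implies $J(X)\le J(X')$. This holds for GD, MMD and CD when $\lambda\le1$, which includes CVaR itself, and for MD when $\lambda\le\frac12$.

In the proof, $2\beta_t$ is the absolute risk aversion of the solution of a scalar parabolic equation. The theorem is thus an MDP analogue of mutual fund separation (Merton, 1971). The MDP determines the family $\{\pi_\beta\}$, and the preferences determine only how to move along it.

## 5 Mean-Variability Policy Gradient in a Fixed MDP

From here on, constants may depend on the MDP. Let $\Pi_*$ be Mandl's set of stationary policies that maximize $g$ and, subject to this, minimize $\sigma$. Write $\sigma_*$ for that minimum. If only one policy maximizes $g$, then $\Pi_*$ consists of that policy.

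### 5.1 Global Convergence

**Theorem 4.** *Fix an MDP satisfying Assumptions 1 and 2, a regular $\mathbb D$, and $\lambda>0$. Put $\mathrm{err}(\pi)=T\bar\Delta(\pi)+\sqrt T\,\mathrm{dist}(\pi,\Pi_*)$. For all large $T$ and all $\pi\in\Pi$,*

$$\mathrm{err}(\pi)\le C\,\mathrm{slope}(\pi),\qquad\max_\Pi J-J(\pi)\le C\big(1+\mathrm{err}(\pi)\big).$$

*In particular, every stationary point lies in $\Pi_*$, and $\max_\Pi J=Tg_*-\lambda\mathbb D[Z]\sigma_*\sqrt T+O(1)$.*

The proof is in Appendix A.4. The theorem leads to a guarantee for the following plug-in method.

**Algorithm 1 (projected mean-variability policy gradient).** Fix a batch size $n\ge2$ and positive steps with $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$. Start in $\Pi_T=\{\pi\in\Pi:\pi(a|s)\ge1/(T|\mathcal A|)\text{ for all }s,a\}$, where $\mathcal A$ is the action set. At iteration $j$:

1. Sample $n$ episodes under $\pi$.
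2. Let $\hat J$ be the value of $J$ at the empirical distribution of their returns.
3. Replace $\pi$ by the Euclidean projection onto $\Pi_T$ of $\pi+\alpha_j\hat J\sum_{i=1}^n\sum_{t<T}\nabla_\pi\log\pi(a_{i,t}|s_{i,t})$.

**Corollary 1.** *Fix an MDP satisfying Assumptions 1 and 2, and fix $n\ge2$ and $\lambda>0$. Let $\mathbb D$ be Lipschitz coherent, STD or SD. For all large $T$, almost surely every limit point of Algorithm 1 satisfies $\mathrm{err}(\pi)\le C$. It is therefore within $O(1)$ of the best stationary policy for each regular measure and each positive weight, including those not used in training.*

The bias is harmless because the algorithm follows the exact gradient of another coherent measure, and that measure has the same set $\Pi_*$.

*Remark.* The required horizon must depend on the MDP. Put $\kappa=\lambda\mathbb D[Z]$. Take one state with rewards $\mathcal N(0,1)$ and $\mathcal N(\frac54\kappa T^{-1/2},4)$, the second chosen with probability $\eta$. By Theorem 1, $J=\kappa\sqrt T(\frac54\eta-\sqrt{1+3\eta})$ up to a bounded Lipschitz term. For large $T$, the point $\eta=0$ is then a local maximum that loses order $\sqrt T$.

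Variance must also be excluded. With rewards $\mathcal N(0,1)$ and $\mathcal N(b,1)$, we have $J=T(b\eta-\lambda-\lambda b^2\eta(1-\eta))$. If $\lambda b>1$, then $\eta=0$ is a local maximum that loses $bT$.

### 5.2 The Value of Memory

Let $\mathrm{Mem}_T$ be the supremum of $J$ over all policies minus $\max_\Pi J$. For coherent $\mathbb D$, define

$$\lambda_{\mathbb D}=\sup\{\lambda\ge0:\ J(Z-\Xi)\le J(Z)\text{ for all }0\le\Xi\in L^2\}.$$

This is the largest weight at which discarding part of a Gaussian return never helps.

**Theorem 5.** *Fix an MDP satisfying Assumptions 1 and 2 in which some action gap is positive, and fix $\lambda>0$. As $T\to\infty$:*

*(a) If $\mathbb D$ is Lipschitz coherent or SD, and $\lambda\le\lambda_{\mathbb D}$, then $\mathrm{Mem}_T=O(1)$. This part does not need a positive gap.*

*(b) For the same measures with $\lambda>\lambda_{\mathbb D}$, and for STD and IQR with any $\lambda$, $\mathrm{Mem}_T=\Theta(\sqrt T)$.*

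*(c) For Variance and Semi-Variance, $\mathrm{Mem}_T=\Theta(T)$.*

The proof is in Appendix A.5. In case (a), any deterministic policy in $\Pi_*$ is within a constant of the history-dependent optimum, and so are the limit points of Algorithm 1. The following table summarizes the nine measures.

| Measure | $\mathbb D[Z]$ | Gradient of $\mathbb D$ at $Z$ | $\lambda_{\mathbb D}$ | $\mathrm{Mem}_T$ for small $\lambda$ |
|---|---|---|---|---|
| GD | $1/\sqrt\pi$ | $2\Phi(Z)-1$ | $1$ | $O(1)$ |
| MD, MMD | $\sqrt{2/\pi}$ | $\mathrm{sgn}\,Z$ | $1$ | $O(1)$ |
| CD | $\varphi(z_\alpha)/\alpha$ | $1-\mathbb I_{Z\le z_\alpha}/\alpha$ | $1$ | $O(1)$ |
| SD | $1/\sqrt2$ | $1/\sqrt\pi-\sqrt2(-Z)_+$ | $\sqrt\pi$ | $O(1)$ |
| STD | $1$ | $Z$ | $0$ | $\Theta(\sqrt T)$ |
| IQR | $2z_\alpha$ | – | – | $\Theta(\sqrt T)$ |
| Variance, Semi-Variance | $1,\ \frac12$ | – | – | $\Theta(T)$ |

## 6 Discussions

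Under our assumptions, the choice of a regular measure affects the leading term of the policy gradient only through $\lambda\mathbb D[Z]$. This suggests a rule for transferring a tuned weight between measures. As an illustration, the weights chosen by Luo et al. (2025) for the seven regular measures in their Gaussian maze range from $0.3$ to $1.2$, while the products $\lambda\mathbb D[Z]$ range only from $0.56$ to $0.85$. Their environments do not satisfy our assumptions, so this is only an observation.

**Limitations and future work.** We treat undiscounted returns, ergodic dynamics and continuous reward noise. The constants are not explicit, and we do not know whether the factor $\log^3T$ is necessary. Theorem 1 applies to general parameterizations, but the convergence result concerns a tabular projected method and gives no iteration bound. Extensions to softmax policies, PPO and noise-free safe actions remain open.

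## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

Let $X_\pi=(G^\pi-Tg(\pi))/(\sigma(\pi)\sqrt T)$ have cdf $F_\pi$ and density $f_\pi$.

**Lemma 2.** *With constants depending only on $m$ and $B$, the function $\sigma$ is Lipschitz and lies in $[\sqrt{v_0},C]$. For large $T$,*

$$|f_\pi(x)-\varphi(x)|+e^{|x|}|F_\pi(x)-\Phi(x)|\le\frac C{\sqrt T},\qquad e^{|x|}|F_\pi(x)-F_{\pi'}(x)|\le\frac{C\|\pi-\pi'\|}{\sqrt T}.$$

*Proof.* We use the spectral method of Nagaev (1957), with the policy as a second complex parameter. Parameterize the segment from $\pi$ to $\pi'$ at unit speed by $\eta$. It suffices to bound derivatives at an arbitrary point of the segment, which we label $\eta=0$. Call the policy at that point $\pi$, and those on the line $\pi^\eta$. Put

$$P_\eta(z)(s,s')=\sum_a\pi^\eta(a|s)\,\mathbb E[e^{zr}\mathbb I_{s'}\mid s,a],\qquad M_\eta(z)=\mu_0P_\eta(z)^T\mathbf 1,$$

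where the superscript $T$ is a matrix power. On the segment, $M_\eta(z)=\mathbb Ee^{zG}$.

*Step 1: spectral decomposition.* In the $\ell^\infty$ operator norm, $\|P_\pi^t-\mathbf 1d_\pi\|\le4\cdot2^{-t/m}$. Set $\vartheta=2^{-1/(2m)}$. The resolvent of $P_\pi$ is then bounded by $C$ on the circles $|\xi|=\vartheta$ and $|\xi-1|=(1-\vartheta)/2$.

Since $\|P_\eta(z)-P_\pi\|\le C(|\eta|+|z|)$ near the origin, a Neumann series extends this bound to complex $|\eta|,|z|\le2\rho$, for a small $\rho=\rho(m,B)$. The spectral projection for the second circle has rank one and is within $C\rho$ of $\mathbf 1d_\pi$. Hence

$$M_\eta(z)=e^{T\Lambda_\eta(z)+b_\eta(z)}+R_\eta(z),\qquad|\Lambda_\eta|,|b_\eta|\le C,\quad|R_\eta|\le C\vartheta^T,\tag{5}$$

with all three functions holomorphic in $(\eta,z)$. As $P_\eta(0)\mathbf 1=\mathbf 1$, we have $\Lambda_\eta(0)=b_\eta(0)=0$.

Differentiating (5) at $z=0$ identifies $g=\Lambda_\eta'(0)$ and $\sigma^2=\Lambda_\eta''(0)$. By Cauchy's estimates, $g$, $\sigma^2$ and $\mathbb EG-Tg=b_\eta'(0)+R_\eta'(0)$ are bounded and have bounded $\eta$-derivatives. Conditioning on the state-action path gives $\mathrm{Var}[G]\ge Tv_0$, so $\sigma^2\ge v_0$.

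*Step 2: low frequencies.* Let $w=a+i\omega$ with $a\in\{-1,0,1\}$, and let $z=w/(\sigma_\eta\sqrt T)$. The transform of the standardized return is $\widetilde M_\eta(w)=e^{-Tg_\eta z}M_\eta(z)$.

For $|\omega|\le\rho'\sqrt T$ with $\rho'$ small, the main term of (5) contributes $\exp(w^2/2+\epsilon_\eta(w))$. Here $\epsilon_\eta$ is $b_\eta(z)$ plus $T$ times the terms of $\Lambda_\eta(z)$ of degree at least three. Since $|\partial_\eta z|\le C|z|$ at fixed $w$,

$$|\epsilon_\eta|+|\partial_\eta\epsilon_\eta|\le C(|w|+|w|^3)/\sqrt T .$$

Decreasing $\rho'$ ensures $|\epsilon_\eta|\le C+\omega^2/4$. Also $|e^{-Tg_\eta z}|\le e^{C\sqrt T}$, so the remainder in (5) stays exponentially small. Thus

$$|\widetilde M_\eta(w)-e^{w^2/2}|+|\partial_\eta\widetilde M_\eta(w)|\le CT^{-1/2}(1+|\omega|^3)e^{-\omega^2/4}+Ce^{-cT}.\tag{6}$$

*Step 3: high frequencies.* If $|\omega|>\rho'\sqrt T$, then $z=x+it$ with $|x|\le C/\sqrt T$ and $|t|\ge c$. Let $\psi(z)=\mathbb E[e^{zr}\mid s,a,s']$.

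For some phase $\theta$, we have $1-|\psi(it)|=\mathbb E[1-\cos(tr-\theta)]$. The interval $|r|\le\log(2B)$ has probability at least $\frac12$. Its subset where $tr-\theta$ is within $\varepsilon$ of $2\pi\mathbb Z$ has length at most $C\varepsilon$, hence probability at most $\frac14$ for small $\varepsilon$. So $|\psi(it)|\le1-c$. Since $|\psi'|\le C$, also $|\psi(z)|\le1-c$ for large $T$. Plancherel's identity gives $\int|\psi(x+it)|^2dt\le2\pi B^2$.

Now $M_\eta$ is an average, over state-action paths, of products of $T$ such factors. The $\eta$-derivatives of the path probabilities have total absolute value at most $T$. Applying Cauchy–Schwarz to two undifferentiated factors in each product gives

$$\int_{|t|\ge c}\big(|M_\eta|+|\partial_zM_\eta|+|\partial_\eta M_\eta|\big)\,dt\le CT(1-c)^{T-3}.$$

By the chain rule, $|\partial_\eta\widetilde M_\eta|$ is at most $CT(1+|z|)e^{C\sqrt T}$ times this integrand. Therefore

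$$\int_{|\omega|>\rho'\sqrt T}\big(|\widetilde M_\eta|+|\partial_\eta\widetilde M_\eta|/|w|\big)\,d\omega\le Ce^{-cT}.\tag{7}$$

*Step 4: inversion.* Fourier inversion with $a=0$ gives the density bound. For $a=\pm1$,

$$\mathbb I_{a=1}-F_{\pi^\eta}(x)=\frac1{2\pi}\int e^{-wx}\,\frac{\widetilde M_\eta(w)}{w}\,d\omega .$$

Choose $a$ with $ax=|x|$. Comparison with the same formula for $\Phi$ gives the first cdf bound, by (6) and (7). Integrating the bounds on $\partial_\eta\widetilde M_\eta$ along the segment gives the second. $\square$

Step 1 proved the claim about the mean. Since $\mathbb D[G^\pi]=\sigma(\pi)\sqrt T\,\mathbb D[X_\pi]$, it remains to show that $\mathbb D[X_\pi]-\mathbb D[Z]$ has size and Lipschitz constant $O(T^{-1/2})$. By Lemma 2, it suffices that $\mathbb D$ be Lipschitz on the distributions involved for the norm $\sup_xe^{|x|}|F(x)-\tilde F(x)|$.

For a Lipschitz coherent measure, the quantile coupling bounds the difference by $K\int|F-\tilde F|$. For STD and SD, the mean, second moment and semi-variance are

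$$\mu=\int(\mathbb I_{x>0}-F)\,dx,\qquad\int2x(\mathbb I_{x>0}-F)\,dx,\qquad2\int_{-\infty}^\mu(\mu-x)F\,dx .$$

All three are Lipschitz, and the square roots are taken near $1$ and $\frac12$. For IQR, the two quantiles lie in a fixed interval on which the densities are at least $c$, so they are Lipschitz too. $\square$

### A.2 Proof of Theorem 2

Let $\partial$ denote the derivative at $\pi$ in the direction $\pi'-\pi$.

**Lemma 3.** *We have $|\sigma^2(\pi)-\bar v(\pi)|\le C\bar\Delta(\pi)$ and $|\partial(\sigma^2-\bar v)|\le C(\bar\Delta(\pi)+\bar\Delta(\pi'))$.*

*Proof.* Put $H_\pi=\sum_{t\ge0}(P_\pi^t-\mathbf 1d_\pi)=(I-P_\pi+\mathbf 1d_\pi)^{-1}-\mathbf 1d_\pi$. This matrix is bounded by mixing. The identity $\partial d_\pi=d_\pi(\partial P_\pi)H_\pi$ and the derivative of the inverse give $\|\partial d_\pi\|_1+\|\partial H_\pi\|\le C\|\pi'-\pi\|$.

Let $\Delta_\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$, so that $0\le\Delta_\pi\le\bar\Delta(\pi)/d_0$. Define

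$$\chi(s,s')=d_\pi\Delta_\pi+(H_\pi\Delta_\pi)(s)-(H_\pi\Delta_\pi)(s').$$

Under $\pi$, the variables $\delta+\chi$ are martingale differences. Their sum differs from $G-Tg(\pi)$ by a bounded amount. Hence $\sigma^2=\bar v+\mathbb E[2\delta\chi+\chi^2]$, with the expectation taken in stationarity.

We have $|\chi|\le C\bar\Delta(\pi)$. Since $\partial\Delta_\pi=\Delta_{\pi'}-\Delta_\pi$, we also have $|\partial\chi|\le C(\bar\Delta(\pi)+\bar\Delta(\pi'))$. Both claims follow, the second by the product rule. $\square$

Fix $\pi$, freeze $\beta$ at the value in (a), and put $N=\bar\Delta+\beta\bar v-L(\beta)\ge0$. We have $c\le\beta\sqrt T\le C$ and $\lambda\mathbb D[Z]\sqrt T\,\partial\sigma=T\beta\,\partial\sigma^2$. Theorem 1 and Lemma 3 therefore give, for every $\pi'\in\Pi$,

$$\mathrm{slope}(\pi)\ge-T\,\partial N-C\sqrt T\big(\bar\Delta(\pi)+\bar\Delta(\pi')\big)-C\|\pi'-\pi\|.\tag{8}$$

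Since $L(\beta)\le\beta v_1$, we also have $\bar\Delta\le N+C/\sqrt T$ on $\Pi$.

*(a)* Let $A$ be the advantage function of $\pi$ for the cost $\Delta+\beta v$. The average-cost performance difference identity and its derivative read

$$N(\pi')-N(\pi)=\sum_sd_{\pi'}(s)A(s,\pi'),\qquad\partial N=\sum_sd_\pi(s)A(s,\pi').$$

The first, applied to $\pi_\beta$, gives $N(\pi)\le\max_s|\min_aA(s,a)|$. Now let $\pi'$ minimize $A$ in each state. Then $N(\pi')\le N(\pi)$ and $-\partial N\ge d_0N(\pi)$. So (8) gives $\mathrm{slope}(\pi)\ge(d_0T-C\sqrt T)N(\pi)-C$, which proves (a).

*(b)* Take $\pi$ to be a maximizer of the continuous function $J$. By (a), $N(\pi)\le C/T$. Let $j=\lfloor\beta T\rfloor$ and $\hat\pi=\pi_{j/T}$. Then $N(\hat\pi)\le v_1/T$. At both policies, $\bar\Delta\le C/\sqrt T$, and hence $|\sigma^2-\bar v|\le C/\sqrt T$. Concavity of the square root gives $\sigma(\hat\pi)-\sigma(\pi)\le(\sigma^2(\hat\pi)-\sigma^2(\pi))/(2\sigma(\pi))$. By Theorem 1,

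$$J(\pi)-J(\hat\pi)\le T\big(N(\hat\pi)-N(\pi)\big)+C\le C.\qquad\square$$

### A.3 Proof of Theorem 3

We need a gradient estimate that uses no continuity modulus of the coefficients. The method, doubling of variables, is due to Kruzhkov (1967).

**Lemma 4.** *Let $f$ be smooth on $[0,t]\times\mathbb R$, and bounded together with its derivatives. Suppose $f_\tau=\frac a2f_{yy}+bf_y+F(f_y)$, where $v_0\le a(\tau,y)\le v_1$, $|b(\tau,y)|\le t^{-1/2}$ and $F\in C^1$. Then $|f_y(t,\cdot)|\le C(v_0)\,t^{-1/2}\operatorname{osc}f$, where $\operatorname{osc}f=\sup f-\inf f$.*

*Proof.* Rescale so that $t=1$. The function $Q=f(\tau,x)-f(\tau,y)$ solves

$$Q_\tau=\tfrac12a(\tau,x)Q_{xx}+\tfrac12a(\tau,y)Q_{yy}+b(\tau,x)Q_x+b(\tau,y)Q_y+\gamma\,(Q_x+Q_y)$$

for some bounded $\gamma$. Let $\phi(r)=A(1-e^{-3r/v_0})$, with $A$ so large that $\phi(1)\ge1$ and $v_0\phi''+2\phi'\le-1$ on $[0,1]$.

On the strip $0\le x-y\le1$, the function $(\phi(x-y)+1-\tau)\operatorname{osc}f$ is a supersolution, because the $\gamma$ term vanishes on functions of $x-y$. It dominates $|Q|$ at $\tau=0$ and on both sides of the strip. The maximum principle gives $|Q(1,x,y)|\le\phi(x-y)\operatorname{osc}f$. Divide by $x-y$ and let $x\downarrow y$. $\square$

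*Step 1: regularity in $\beta$.* If a deterministic policy attains $L(\beta)$, then it attains the minimum in (4) at every state, because its stationary distribution is positive. So $k_\beta$ is the normalized solution of that policy's Poisson equation. This solution is affine in $\beta$, with slope at most $C$.

Each deterministic policy is optimal on a closed, possibly empty, interval of $\beta$, and these finitely many intervals cover $[0,\infty)$. Hence $k_\beta$ is $C$-Lipschitz, with $k_0=0$. Likewise $L$ is piecewise affine, with $L(0)=0$ and slopes in $[v_0,v_1]$.

Extend the first piece of $L$ to $\beta<0$, mollify at scale $1/T$, and subtract the value at zero. This gives a smooth $\tilde L$ with $\tilde L(0)=0$, $v_0\le\tilde L'\le v_1$ and $|\tilde L-L|\le C/T$.

*Step 2: the scalar equation.* We may assume that $T$ is large. Put $\tilde u(y)=\mathbb E\,u(Tg_*+y+Z)+y/T$. By (3), $|\mathbb Eu(G)-\mathbb E\tilde u(Y_T)|\le C$ for every policy. Also $1/T\le\tilde u'\le2$. Solve

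$$w_\tau=\tfrac12\tilde L'(-w_y/2)\,w_{yy}-w_y\tilde L(-w_y/2),\qquad w(0,\cdot)=\log\tilde u'.$$

This equation is uniformly parabolic, has smooth coefficients and principal part in divergence form, and grows at most quadratically in $w_y$. Its initial value is bounded with bounded derivatives. It therefore has a bounded classical solution on $[0,T]\times\mathbb R$ (Ladyzhenskaya, Solonnikov and Ural'ceva, 1968, Ch. V, Thm. 8.1), which is smooth with bounded derivatives by Schauder estimates. We use these bounds only qualitatively.

Define

$$p=e^w,\qquad\beta=-w_y/2,\qquad U=\tilde L(\beta),\qquad V(\tau,y)=\tilde u(y)-\int_0^\tau pU\,d\tau'.$$

Then $w_\tau=2\beta U-U_y$. With $a=\tilde L'(\beta)$, differentiation gives

$$V_y=p,\qquad V_{yy}=-2p\beta,\qquad V_\tau=-p\tilde L(\beta),\qquad U_\tau=\tfrac a2U_{yy}-(U+a\beta)U_y .$$

The maximum principle gives $1/T\le p\le2$. It also gives $U\ge0$, so $\beta\ge0$.

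*Step 3: estimates.* Let $\Omega=\log(2T)$ and $\varepsilon_\tau=\Omega^2/\tau$. Lemma 4, applied to $w$ on $[0,\tau]$, gives $\beta\le C\sqrt{\varepsilon_\tau}$.

Next apply it to $U$ on $[\tau-t,\tau]$ with $t=c/\varepsilon_\tau$. For small $c$, we have $t\le\tau/2$ and $|U+a\beta|\le t^{-1/2}$ there. We obtain $|U_y|+|\beta_y|\le C\varepsilon_\tau$.

Let $\tau_0=\lceil\Omega^2\rceil$ and $\tau\ge\tau_0+1$. For times $\tau'\in[\tau-1,\tau]$, the coefficients in the equation for $U$ are bounded by $C$. Compare $U(\tau',y')$ with the super- and subsolutions

$$U(\tau-1,y)\pm C\varepsilon_\tau\Big(\sqrt{1+(y'-y)^2}+C(\tau'-\tau+1)\Big).$$

This gives $|\beta(\tau',y')-\beta(\tau,y)|\le C\varepsilon_\tau(1+|y'-y|)$. In the same strip, $|p_y|+|p_\tau|\le C\sqrt{\varepsilon_\tau}$.

Each of $V_\tau$, $V_{yy}$ and $pk_\beta(s)$ is $p$ times a $C$-Lipschitz function of $\beta$ that vanishes at zero. So each changes by at most $C\varepsilon_\tau(1+|y'-y|)$ between $(\tau,y)$ and $(\tau',y')$.

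*Step 4: verification.* Put $\Psi(\tau,y,s)=V(\tau,y)-p(\tau,y)k_{\beta(\tau,y)}(s)$. By Step 3,

$$V(\tau-1,y+\delta)=V+p\big(\delta-\beta\delta^2+L(\beta)\big)+O\big(\varepsilon_\tau(1+|\delta|^3)\big),$$

with the right side evaluated at $(\tau,y)$. Hence, for every state $s$ and action $a$,

$$\mathbb E\,\Psi(\tau-1,y+\delta,s')-\Psi(\tau,y,s)=p\big[L(\beta)+k_\beta(s)-\Delta-\beta v-\mathbb Ek_\beta(s')\big]+O(\varepsilon_\tau).$$

By (4), the bracket is nonpositive, and it is zero for $a=\pi_\beta(s)$. The errors for $\tau_0<\tau\le T$ sum to $O(\Omega^2\log T)$.

At $\tau=T$ and $\tau=\tau_0$, we have $|pk_\beta|\le C$. The last $\tau_0$ steps change $\mathbb E\tilde u(Y_t)$ by at most $C\tau_0$. Finally,

$$|V(\tau_0,\cdot)-\tilde u|\le C\int_0^{\tau_0}\sqrt{\varepsilon_\tau}\,d\tau\le C\Omega^2 .$$

So every policy has $\mathbb Eu(G)\le V(T,0)+C\log^3T$. The switching policy with $\beta_t=\beta(T-t,Y_t)$ attains at least $V(T,0)-C\log^3T$. Since $V$ was built from $u,T,g_*$ and $L$, this proves (a).

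*Step 5: one mixture for all thresholds.* Consider the functions $f(x)=\mathbb E(x-G)_+-\mathbb E(x-G')_+$ as $G'$ ranges over mixtures of switching policies. They extend continuously to $[-\infty,\infty]$ and form a convex set $\mathcal K$.

For a probability measure $\nu$ on $[-\infty,\infty]$, put $u_\nu(y)=\int(x_+-(x-y)_+)\,\nu(dx)$, where the integrand is $0$ at $x=-\infty$ and $y$ at $x=+\infty$. This function is concave, nondecreasing and 1-Lipschitz, and $\int f\,d\nu=\mathbb Eu_\nu(G')-\mathbb Eu_\nu(G)$. By (a), some $f\in\mathcal K$ has $\int f\,d\nu\ge-\varepsilon$, where $\varepsilon=C\log^3T$.

Suppose $\mathcal K$ missed the open convex set $\{f:\min f>-2\varepsilon\}$. Hahn–Banach separation would give a probability measure $\nu$ with $\int f\,d\nu\le-2\varepsilon$ on all of $\mathcal K$, a contradiction. This proves the first claim of (b).

If $J$ is monotone, then $\lambda\mathbb E[\zeta X]\le\mathbb EX$ for all $X\ge0$ and $\zeta\in\mathcal Z$, so $\lambda\zeta\le1$. By (2), $J(X)=\min_\zeta\int(1-\lambda q_\zeta)q_X$, with nonincreasing weights in $[0,1+\lambda K]$. Lemma 1 completes the proof. $\square$

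### A.4 Proof of Theorem 4 and Corollary 1

By Step 1 of A.3, one deterministic policy is optimal on some interval $[0,\beta_0]$ with $\beta_0>0$. Since $\bar v=\sigma^2$ when $\bar\Delta=0$, we have $L(\beta)=\beta\sigma_*^2$ and $k_\beta=\beta k$ on this interval, for a fixed $k$. Define

$$\Gamma(s,a)=v(s,a)+\mathbb E[k(s')\mid s,a]-k(s)-\sigma_*^2 .$$

Equation (4) becomes $\min_a(\Delta+\beta\Gamma)=0$ for $\beta\le\beta_0$. In particular, $\Delta+\beta_0\Gamma\ge0$. For $0<\beta\le\beta_0/2$, consider

$$\psi=\Delta+\beta\Gamma=(1-\beta/\beta_0)\Delta+(\beta/\beta_0)(\Delta+\beta_0\Gamma).$$

It is at least $\Delta/2$. It vanishes on actions with $\Delta=\Gamma=0$, and it is at least $c\beta$ on all others. Its stationary average is $N$. So $\Pi_*$ consists exactly of the policies supported on actions with $\Delta=\Gamma=0$.

Take $\beta$ as in Theorem 2(a), so that $\beta\le\beta_0/2$ for large $T$. Let $\pi'\in\Pi_*$ be nearest to $\pi$. The distance $\epsilon=\|\pi'-\pi\|$ is twice the largest probability, over states, that $\pi$ gives to the other actions. Hence

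$$\mathrm{err}(\pi)=T\bar\Delta(\pi)+\sqrt T\epsilon\le C\,TN(\pi).\tag{9}$$

Along $\pi^\eta=\pi+\eta(\pi'-\pi)$, we have $N(\pi^\eta)=(1-\eta)\sum_sd_{\pi^\eta}(s)\psi_\pi(s)$, where $\psi_\pi$ is the action average of $\psi$. Since $0\le\psi_\pi\le N(\pi)/d_0$, it follows that $\partial N\le-(1-C_1\epsilon)N(\pi)$.

If $C_1\epsilon\le\frac12$, then (8) and (9) give $\mathrm{slope}(\pi)\ge(T/2-C\sqrt T)N(\pi)$. Otherwise (9) gives $TN(\pi)\ge c\sqrt T$, which absorbs the additive constant in Theorem 2(a). In both cases $TN(\pi)\le C\,\mathrm{slope}(\pi)$ for large $T$. With (9), this is the first inequality.

A maximizer of $J$ therefore lies in $\Pi_*$. The remaining claims of Theorem 4 follow from Theorem 1 and $|\sigma(\pi)-\sigma_*|\le C\epsilon$. $\square$

*Proof of Corollary 1.* Let $\mathbb D_n[X]$ be the expectation of $\mathbb D$ at the empirical distribution of $n$ independent copies of $X$. This is the mini-batch construction of Dentcheva and Ruszczyński (2023).

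As a function of $(x_1,\dots,x_n)$, the empirical value is $\mathbb D[\sum_ix_i\mathbb I_{E_i}]$ for an equiprobable partition $E_1,\dots,E_n$. It is sublinear, invariant under a common shift, at most $C\sum_i|x_i|$, and positive on nonconstant vectors. Taking independent copies of a pair $(X,X')$ shows that $\mathbb D_n$ is subadditive. So $\mathbb D_n$ is Lipschitz coherent.

By the likelihood-ratio identity, Algorithm 1 uses an unbiased gradient of the polynomial $J_n(\pi)=\mathbb E[G^\pi]-\lambda\mathbb D_n[G^\pi]$. On $\Pi_T$, this estimate is dominated by a fixed square-integrable variable. For such estimates and our step sizes, every limit point of projected stochastic gradient ascent on a polynomial over a compact polytope is almost surely first-order stationary (Davis et al., 2020, Sec. 6).

Every policy is within $2/T$ of $\Pi_T$, and $J_n$ is $CT$-Lipschitz by Theorem 1. So at a limit point, the slope of $J_n$ over $\Pi$ is at most $C$. The first inequality of Theorem 4, applied to $\mathbb D_n$, gives $\mathrm{err}\le C$. Since $\mathrm{err}$ involves neither the measure nor the weight, the second inequality gives the last claim. $\square$

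### A.5 Proof of Theorem 5

The first lemma says that no policy has a substantially smaller shortfall than the Gaussian limit of $\Pi_*$.

**Lemma 5.** *For every policy there is a function $e\ge0$, with $\sup e\le C$ and $\int e\le C\sqrt T$, such that*

$$\mathbb E(x-Y_T)_+\ge\mathbb E(x-\sigma_*\sqrt TZ)_+-e(x)\quad\text{for all }x .$$

*Proof.* For $\varrho>0$, put $z=(x-y)/\sqrt\varrho$ and define

$$W^0(\varrho,y)=\mathbb E(x-y-\sqrt\varrho Z)_+,\qquad W^1(\varrho,y)=(z^2+3)\varphi(z),\qquad W=W^0-AW^1 .$$

The constant $A$ is chosen below. The term $W^1$ absorbs third-order errors that would otherwise sum to $\log T$. Direct differentiation gives

$$-W_y=\Phi(z)+\frac{A(z^3+z)\varphi(z)}{\sqrt\varrho},\qquad W_\varrho=\frac{\varphi(z)}{2\sqrt\varrho}-\frac{A(z^4+z^2)\varphi(z)}{2\varrho},$$

$$\tfrac12W_{yy}-W_\varrho=\frac{A(1+3z^2)\varphi(z)}{2\varrho},\qquad W^0_{yyy}=2W^0_{\varrho y}=\frac{z\varphi(z)}\varrho .$$

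Call a function of $x$ *negligible* if its supremum norm is at most $C\varrho^{-3/2}$ and its $L^1$ norm is at most $C/\varrho$. Give $\partial_\varrho^i\partial_y^j$ the weight $o=2i+j$. A derivative of $W^0$ of weight $o\ge2$ is $\varrho^{(1-o)/2}\varphi(z)$ times a polynomial in $z$. For $W^1$ the power is $\varrho^{-o/2}$. So derivatives of $W^0$ of weight at least four, and of $W^1$ of weight at least three, are negligible uniformly in $y$.

Set $\varrho_t=\sigma_*^2(T-t)+k(s_t)+C_2$, with $C_2$ large. Its increments are bounded and have conditional mean $\Gamma-v$. Apply Taylor's formula to third order with integral remainder, using $\mathbb E\delta^4\le C$. Given the past and the current action, the mean increment of $W(\varrho_t,Y_t)$ is, up to a negligible function, at least

$$\Delta\Big(-W_y-\frac{W_\varrho}{\beta_0}\Big)+\Big(\frac\Delta{\beta_0}+\Gamma\Big)W_\varrho+\frac{\varphi(z)}\varrho\Big(\frac{Av}2(1+3z^2)-C_3|z|\Big),\tag{10}$$

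where $C_3$ does not depend on $A$.

Choosing $A=C_3/v_0$ makes the last term nonnegative. Recall that $\Delta\ge0$, $\Delta/\beta_0+\Gamma\ge0$ and $\Phi(z)\ge\varphi(z)/(1+|z|)$. If $C_2$ is large, the first two terms are therefore nonnegative for $|z|\le\varrho^{1/10}$. For $|z|>\varrho^{1/10}$, their negative parts are at most $C(1+z^4)\varphi(z)$, which is negligible on that range.

Since $\varrho_t\ge c(T-t+1)$, the negligible terms sum to a function with supremum $O(1)$ and integral $O(\log T)$. At time $T$, we have $W\le W^0$, and $W^0$ exceeds $(x-Y_T)_+$ by a function with bounded supremum and integral $\varrho_T/2$. At time $0$, we have $W\ge\mathbb E(x-\sigma_*\sqrt TZ)_+-AW^1$, where $W^1$ is bounded and has integral $O(\sqrt T)$. Taking expectations proves the lemma. $\square$

The second lemma says that a policy with memory can discard reward almost at will.

**Lemma 6.** *Suppose some action gap is positive, and let $\xi\ge0$ be bounded and Lipschitz. There are policies for which $(G-Tg_*)/(\sigma_*\sqrt T)$ converges to $Z-\xi(Z)$ in the 2-Wasserstein distance.*

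*Proof.* Take $\pi_*\in\Pi_*$ and a stationary $\pi_-$ with $\bar\Delta(\pi_-)>0$. Follow $\pi_*$ until $T'=T-\lceil T^{2/3}\rceil$. By Lemma 2 and (3), $X'=Y_{T'}/(\sigma_*\sqrt T)$ converges to $Z$ in the 2-Wasserstein distance. Next follow $\pi_-$ for $\lfloor\sigma_*\sqrt T\xi(X')/\bar\Delta(\pi_-)\rfloor$ steps, and then return to $\pi_*$.

The martingale decomposition in Lemma 3 shows that $j$ steps of a stationary policy $\pi$, from any state, add $-j\bar\Delta(\pi)$ to $Y$ with $L^2$ error $O(1+\sqrt j)$. Hence $Y_T/(\sigma_*\sqrt T)=X'-\xi(X')+o(1)$ in $L^2$. $\square$

*The threshold.* Let $\mathbb D$ be coherent and continuous on $L^2$. The weights in the definition of $\lambda_{\mathbb D}$ form a closed interval containing zero. A weight belongs to it exactly when the convex function $\Xi\mapsto\mathbb E\Xi+\lambda\mathbb D[Z-\Xi]$ is minimized over $\Xi\ge0$ at zero. By the first-order condition,

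$$\lambda\le\lambda_{\mathbb D}\iff\text{some }\zeta\in\mathcal Z\text{ has }\mathbb E[\zeta Z]=\mathbb D[Z]\text{ and }\lambda\zeta\le1 .\tag{11}$$

For the six coherent measures in the table, differentiating the definition at $Z$ gives the listed gradient. It is the only $\zeta\in\mathcal Z$ with $\mathbb E[\zeta Z]=\mathbb D[Z]$. So $\lambda_{\mathbb D}=1/\operatorname{ess\,sup}\zeta$.

*(a)* Take any policy and put $X=Y_T/(\sigma_*\sqrt T)$. By (3), $J(G)=Tg_*+\sigma_*\sqrt TJ(X)+O(1)$. In view of Theorem 4, it suffices to prove $J(X)\le J(Z)+C/\sqrt T$. After rescaling, the error in Lemma 5 has both supremum and integral at most $C/\sqrt T$.

For Lipschitz coherent $\mathbb D$, take $\zeta$ from (11). By (2) and Lemma 1,

$$J(X)\le\int(1-\lambda q_\zeta)q_X\le\int(1-\lambda q_\zeta)q_Z+\frac C{\sqrt T}=J(Z)+\frac C{\sqrt T}.$$

For SD, let $\mu=\mathbb EX\le0$ and $\phi(\mu)=\|(\mu-Z)_+\|_2$. If $\mu\le J(Z)$, there is nothing to prove. Otherwise $\phi(\mu)\ge c$, and

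$$\mathrm{SD}[X]^2=2\int_{-\infty}^\mu\mathbb E(x-X)_+\,dx\ge\phi(\mu)^2-C/\sqrt T .$$

The function $\phi$ is convex, with $\phi(0)=\mathrm{SD}[Z]$ and $\phi'(0)=1/\sqrt\pi=1/\lambda_{\mathrm{SD}}$. So $\mathrm{SD}[X]\ge\mathrm{SD}[Z]+\mu/\lambda_{\mathrm{SD}}-C/\sqrt T$. Hence

$$J(X)\le J(Z)+\mu(1-\lambda/\lambda_{\mathrm{SD}})+C/\sqrt T\le J(Z)+C/\sqrt T .$$

*(b)* Every policy has $J\le\mathbb EG\le Tg_*+C$, so Theorem 4 gives $\mathrm{Mem}_T=O(\sqrt T)$. For the lower bound, by Lemma 6 it suffices to find a bounded Lipschitz $\xi\ge0$ such that $J(Z-\xi(Z))>J(Z)$ and $J$ is continuous at the law of $Z-\xi(Z)$.

In the coherent cases, including STD, we have $\lambda>\lambda_{\mathbb D}$. So some $\Xi\ge0$ has $J(Z-\Xi)>J(Z)$. Replacing $\Xi$ by $\mathbb E[\Xi\mid Z]$ preserves the mean and does not increase $\mathbb D$. Approximating this function of $Z$ in $L^2$ gives $\xi$.

For IQR, take $\xi(z)=(\varepsilon-|z-z_\alpha|/2)_+$ with $0<\varepsilon<\min(\lambda,z_\alpha)$. The map $z-\xi(z)$ is continuous and strictly increasing, so the quantiles converge. It lowers IQR by $\varepsilon$ and the mean by at most $\varepsilon^2$, and therefore raises $J$.

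*(c)* By Theorem 1, the variance and semi-variance of every stationary policy lie between $cT$ and $CT$. So $Tg_*-\max_\Pi J=\Theta(T)$.

Apply Lemma 6 with $\xi(z)=\min\{(z+A)_+,2A\}$. The mean is $Tg_*-O(\sqrt T)$. Since $Z-\xi(Z)$ is constant on $|Z|\le A$, its variance tends to zero as $A\to\infty$. Semi-variance is at most variance, so for both measures the supremum of $J$ over all policies is $Tg_*-o(T)$. $\square$
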